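\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{A Short Proof of $\varepsilon$-Optimality for Multi-agent Off-policy
Actor-Critic Learning under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhaikhan and Sayed gave five tolerances on the errors in beliefs and importance
ratios, meant to keep a decentralized actor within $\varepsilon$ of its fully
observed counterpart at time $n$. Their proof contains eleven lemmas. This work
replaces it with one scalar recursion and two geometric series, and uses only
two of the tolerances. The printed theorem needs a correction, because it is
false when $\beta_0n^3$ is small, where $\beta_0$ is the initial step size. In
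the setting of the original proof, we establish it with unchanged tolerances for
all $n\ge n_0$, where $n_0$ is explicit and has the optimal order
$\beta_0^{-1/3}$. The same recursion also handles the dependence of the score on
the actor parameter, which the original proof omits.
\end{abstract}

\section{Introduction}
Agents that cannot see the global state can still run an actor-critic algorithm
if they substitute a belief vector for the state. Each substitution perturbs the
traces, the critic and the actor, and the perturbations accumulate. It is
therefore important to know how accurate the beliefs must be.

Theorem~1 of Zhaikhan and Sayed \cite{ZS} addresses this question for the
multi-agent off-policy actor-critic (MAOPAC) algorithm. Its proof works backward
from the target accuracy $\varepsilon$. It divides $\varepsilon$ among variables
and time instants, divides each share again among earlier instants, and
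optimizes the resulting conditions over the time indices.

In this work, we argue forward, using two observations. First, once the errors
in a trace are \emph{summed over time}, its recursion becomes a linear
inequality in one unknown. Second, the actor and the critic both move by the same
temporal difference times a bounded direction, so after rescaling they form
\emph{one variable} with one error recursion. No allocation of $\varepsilon$ and
no optimization is needed, and no result of \cite{ZS} is invoked.

We do not prove the printed statement at every horizon, since
Proposition~\ref{prop} refutes it. Under the conditions used in the original
proof, we show that the printed tolerances give an actor error of at most
$(n_0/n)^3\varepsilon$ for \emph{every} $n\ge1$. For $n>n_0$ this is stronger
than the original claim, and the order of $n_0$ in $\beta_0$ cannot be improved.

Section~\ref{sec:art} reviews earlier work. Sections~\ref{sec:model}
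and~\ref{sec:alg} describe the model and the algorithm.
Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:ex} shows
why they need restrictions. The guarantees are proved in the appendix.

\section{State of the art}\label{sec:art}
\subsection{Off-policy actor-critic learning}
MAOPAC is due to Suttle et al.\ \cite{Suttle}. It combines consensus with
emphatic temporal differences \cite{ETD} and an emphatically weighted actor
\cite{Imani}, and it requires the global state.

\subsection{State estimation by social learning}
The belief-based version was introduced in \cite{ZS}; see also the conference
paper \cite{ZS2}. Our comments and numbering refer to \cite{ZS}. The later work
\cite{ZKS} treats a single-time-scale scheme. It removes the traces and emphatic
weights and uses summable step sizes, so it does not cover the theorem considered
here. We know of no earlier simplification or correction of that theorem.

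\subsection{Comparison of coupled runs}
Bounding the distance between two runs by a discrete Gr\"onwall recursion is
classical; a familiar instance is the growth recursion of Hardt, Recht and Singer
\cite{HRS}. The bounds on the sizes of the traces and the growth factor $\Omega$
come from \cite{ZS}, and we derive them again. Our contribution is the reduction
to a single recursion, together with the corrected statement and the
counterexamples.

\section{Model Setting}\label{sec:model}
There are $K$ agents and finitely many states. At time $j\ge0$, agent $k$ holds a
probability vector $\mu_{k,j}$ over the states, draws an action from a behavioral
policy $b_k$, and receives a reward $r_{k,j}$. Its target policy $\pi_k$ has
parameter $\theta_{k,j}$. We write $\Psi_{k,j}$ for the score of the chosen
action and $\rho_{k,j}$ for the importance ratio used by the agent, normally the
joint ratio $\prod_\ell\pi_\ell/b_\ell$. The constants $b_\epsilon$ and
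$R_{\max}$ of \cite{ZS} are shortened to $b$ and $R$. We need only the following
part of the model and of Assumptions 1--5 in \cite{ZS}.

\begin{assumption}[\textbf{Standing conditions}]\label{as:basic}
The combination weights satisfy $c_{\ell k}\ge0$ and $\sum_\ell c_{\ell k}=1$.
Rewards satisfy $|r_{k,j}|\le R$, where $R>0$. Importance ratios lie in
$[0,1/b]$, where $0<\gamma<b\le1$ and $\gamma$ is the discount factor. The step
sizes $\beta_j$ are positive and tend to zero.
\end{assumption}

\section{Multi-agent Off-Policy Actor-Critic with Beliefs}\label{sec:alg}
\subsection{Updates}
Fix $\lambda,\zeta\in(0,1)$. Starting from $F_{k,0}=1$ and $e_{k,-1}=0$, the
agents compute
\begin{align}
F_{k,j+1}&=1+\gamma\rho_{k,j}F_{k,j},\qquad
e_{k,j}=\gamma\lambda e_{k,j-1}+M_{k,j}\mu_{k,j},\label{eq:traces}\\
M_{k,j}&=\lambda+(1-\lambda)F_{k,j},\qquad
M^\theta_{k,j}=1-\zeta+\zeta F_{k,j},\label{eq:weights}\\
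\delta_{k,j}&=r_{k,j}+\omega_{k,j}^T(\gamma\mu_{k,j+1}-\mu_{k,j}),
\label{eq:td}\\
\omega_{k,j+1}&=\sum_\ell c_{\ell k}
\left(\omega_{\ell,j}+\beta_j\delta_{\ell,j}\rho_{\ell,j}e_{\ell,j}\right),
\label{eq:critic}\\
\theta_{k,j+1}&=\theta_{k,j}
+\beta_j\delta_{k,j}\rho_{k,j}M^\theta_{k,j}\Psi_{k,j}.\label{eq:actor}
\end{align}
The associated constants are
\begin{gather*}
B_F\triangleq\frac1{1-\gamma/b},\quad
B_M\triangleq\lambda+(1-\lambda)B_F,\quad
B_M^\theta\triangleq1-\zeta+\zeta B_F,\quad
B_e\triangleq\frac{B_M}{1-\gamma\lambda},\\
G\triangleq B_e/b,\qquad \kappa\triangleq(1+\gamma)G,\qquad
\Omega\triangleq1+\kappa\beta_0,\qquad \bar\beta\triangleq\sup_j\beta_j.
\end{gather*}
Here $B_M$, $B_M^\theta$, $B_e$ and $\Omega$ have the same values as in
\cite{ZS}.

\subsection{The fully observed run}
A hat marks the run in which the belief is the indicator of the true state. As
in the analysis of \cite{ZS}, the two runs share their initial values, actions
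and rewards, and every statement concerns a fixed sample path. For any variable
$x$, let
\[
\Delta x\triangleq\widehat x-x,\qquad |x|_j\triangleq\max_k\|x_{k,j}\|,
\]
where $\|\cdot\|$ is the Euclidean norm. Given a horizon $n\ge1$, the input error
at time $j$ and its total are
\begin{equation}\label{eq:sigma}
\sigma_j\triangleq|\Delta\mu|_j+bB_F|\Delta\rho|_j,\qquad
\sigma\triangleq\sum_{j=0}^n\sigma_j.
\end{equation}

\begin{assumption}[\textbf{Score}]\label{as:score}
There are constants $B_\Psi>0$ and $L,L_\theta\ge0$ such that, for $j<n$, the
scores in both runs have norm at most $B_\Psi$ and
\[
|\Delta\Psi|_j\le B_\Psi\left(L\sigma_j+L_\theta|\Delta\theta|_j\right).
\]
Only $L$ may depend on $n$. We set $H\triangleq B_\Psi B_M^\theta/b$.
\end{assumption}

This asks for less than the original proof does. That proof uses
$\|\Psi\|\le1$ and, in its Lemma~8, $\|\Delta\Psi\|\le L\|\Delta\mu\|$ for a
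constant $L$. In its Lemma~4 it also assumes $\beta_j\le\beta_0$. Its setting is
therefore contained in the case $B_\Psi=1$, $L_\theta=0$, $\bar\beta=\beta_0$.
Corollary~\ref{cor} verifies Assumption~\ref{as:score} directly for Boltzmann
policies.

\section{Theoretical guarantees}\label{sec:theory}
Theorem~1 of \cite{ZS} asserts that $|\Delta\theta|_n\le\varepsilon$ if, for all
agents and all $j\le n$,
\begin{equation}\label{eq:printed}
\|\Delta\mu_{k,j}\|\le\min(\widetilde B_1,\widetilde B_2),\qquad
|\Delta\rho_{k,j}|\le\min(\widetilde D_1,\widetilde D_2,\widetilde D_3).
\end{equation}
The two tolerances that we use are
\begin{equation}\label{eq:tol}
\widetilde B_2\triangleq
\frac{\varepsilon(\gamma\lambda)^{j-I_1}}
{2\beta_0I_1\Phi_nM_{k,j}B_n^\delta\Omega^{n-I_1}},\qquad
\widetilde D_2\triangleq
\frac{\varepsilon(\gamma/b)^{j-I_2}}
{2\beta_0I_2^2(1-\lambda)\Phi_nF_{k,j}B_n^\delta\Omega^{n-I_2}},
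\end{equation}
where
\begin{gather*}
I_1\triangleq\frac1{\ln(\Omega/(\gamma\lambda))},\qquad
I_2\triangleq\frac2{\ln(b\Omega/\gamma)},\qquad
\Phi_n\triangleq4\pi^2(1+\gamma)B_M^\theta\beta_0n^3,\\
B_j^\delta\triangleq R+(1+\gamma)B_j^\omega,\qquad
B_j^\omega\triangleq RG|\omega|_0\sum_{i<j}\beta_i\Omega^{j-i}.
\end{gather*}
The other three matter only for the counterexamples. With
$I_3\triangleq2/\ln(b/\gamma)$, they are
\[
\widetilde B_1\triangleq
\frac{\varepsilon}{\kappa\Phi_n\beta_jB_j^\omega\Omega^{n-j}},\qquad
\widetilde D_1\triangleq
\frac{\varepsilon}{G\Phi_n\beta_jB_j^\delta\Omega^{n-j}},\qquad
\widetilde D_3\triangleq
\frac{3\varepsilon b(\gamma/b)^{j-I_3}}
{8\pi^2\zeta I_3^2\beta_nB_n^\delta F_{k,j}}.
\]
A tolerance with a zero denominator imposes no constraint. The quantity
$B_j^\omega$ is intended in \cite{ZS} as a bound on the critic, but it vanishes
for all $j$ when the critic starts at zero. Our proof uses only
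$B_n^\delta\ge R$, so it applies both to the printed $B_j^\omega$ and to any
corrected bound.

To state the result, define
\begin{gather}
U_j\triangleq R+(1+\gamma)|\widehat\omega|_j,\qquad
P_n\triangleq\prod_{j<n}\left(1+\kappa\beta_j+L_\theta H\beta_jU_j\right),
\label{eq:P}\\
\Gamma\triangleq\frac3{I_1(1-\gamma\lambda)}+\frac{8bB_F^2}{I_2^2(1-\lambda)},
\qquad
n_0^3\triangleq
\frac{(3+L)B_\Psi\Gamma U_0\bar\beta}{8\pi^2(1+\gamma)bR\beta_0^2}.
\label{eq:n0}
\end{gather}

\begin{theorem}[\textbf{$\boldsymbol\varepsilon$-optimality}]\label{thm}
Let Assumptions \ref{as:basic} and \ref{as:score} hold. Suppose that
$\|\Delta\mu_{k,j}\|\le\widetilde B_2$ and
$|\Delta\rho_{k,j}|\le\widetilde D_2$ for all agents and all $j\le n$, as is the
case under \eqref{eq:printed}. Then, for every agent $k$,
\begin{equation}\label{eq:main}
\|\Delta\theta_{k,n}\|\le
\left(\frac{n_0}{n}\right)^3\frac{P_n}{\Omega^n}\,\varepsilon.
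\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $L_\theta=0$ and $\bar\beta=\beta_0$, as in \cite{ZS}, then
$\|\Delta\theta_{k,n}\|\le(n_0/n)^3\varepsilon$. Hence
$\|\Delta\theta_{k,n}\|\le\varepsilon$ whenever $n\ge n_0$.
\item[(ii)] If $L_\theta\beta_jU_j\to0$ and $L$ grows at most polynomially in
$n$, then the coefficient of $\varepsilon$ in \eqref{eq:main} tends to zero.
Hence $\|\Delta\theta_{k,n}\|\le\varepsilon$ whenever $n$ is large enough.
\end{enumerate}
\end{theorem}

In case (i), a horizon $n<n_0$ is handled by multiplying the two tolerances by
$(n/n_0)^3$. As an indication of scale, the values $\gamma=0.8$, $b=0.9$,
$\lambda=0.5$, $\beta_0=0.1$, $|\omega|_0=0$, $B_\Psi=1$ and $L=3$ give $n_0<6$.

Next, consider Boltzmann policies
$\pi_k(a\mid\mu)\propto\exp(\mu^T\theta_a)$, and arrange the vectors $\theta_a$
as the rows of $\theta$. The full score is the matrix
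$(\mathbf 1_a-\pi_k(\cdot\mid\mu))\mu^T$, where $\mathbf 1_a$ is the indicator of
the chosen action; matrices carry the Frobenius norm. The analysis in \cite{ZS}
uses row $a$ of this matrix, namely $(1-\pi_k(a\mid\mu))\mu$. It also uses the
symbol $\rho_{k,j}$ for both the joint ratio and the individual ratio
$\pi_k/b_k$. We treat both readings.

\begin{cor}[\textbf{Boltzmann policies}]\label{cor}
Let Assumption~\ref{as:basic} and the two tolerances of Theorem~\ref{thm} hold,
with Boltzmann target policies.
\begin{enumerate}
\item[(a)] Suppose that the individual ratios also meet the tolerance
$\widetilde D_2$, that each $b_k\ge b$ is $L_b$-Lipschitz in the belief, and that
$\bar\beta=\beta_0$. For the score used in \cite{ZS}, conclusion (i) holds with
$B_\Psi=1$ and $L=(1+L_b)/b$.
\item[(b)] With no condition on the individual ratios, and for either score,
conclusion (ii) holds if $\beta_jU_j\to0$. This is so if the fully observed
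critic is bounded, and also if $\beta_j=\beta_0/(j+1)$ and $\Omega<2$.
\end{enumerate}
\end{cor}

\section{Counterexamples and Discussions}\label{sec:ex}
This section is not needed for the proof of Theorem~\ref{thm}. It explains why
the printed statement has to be qualified.

\begin{prop}[\textbf{Need for the restrictions}]\label{prop}
In each case below there is a model satisfying Assumptions 1--5 of \cite{ZS} in
which, with positive probability, \eqref{eq:printed} holds but
$|\Delta\theta|_n>\varepsilon$.
\begin{enumerate}
\item[(a)] Any $n\ge1$ and $\beta_0>0$ with $\beta_0n^3\le1/100$. Here
Assumption~\ref{as:score} holds with $B_\Psi=L=1$ and $L_\theta=0$.
\item[(b)] Any $n\ge2$ and $\beta_0>0$, with $R$ sufficiently large. Here
Assumption~\ref{as:score} holds with $B_\Psi=L=L_\theta=1$, and $n_0$ does not
depend on $R$.
\end{enumerate}
\end{prop}

\begin{proof}
Take states $\{1,2,3\}$ and actions $\{+,-\}$. Let the initial state, the
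transitions, the behavioral policies and the combination weights be uniform. Set
$b=1/4$, $\gamma=1/8$, $\lambda=\zeta=1/2$, $\beta_j=\beta_0/(j+1)$ and
$\omega_{k,0}=\theta_{k,0}=0$. Use the joint ratio and the two-action Boltzmann
policy $\pi_k(+\mid\mu)=1/(1+\exp(-\mu^T\theta))$. Rewards vanish in state 3. We
consider paths on which all actions up to time $n$ are $+$, so that
$\Psi=(1-\pi_k)\mu$.

We first prescribe the beliefs, and realize them by social learning at the end.
In both examples the beliefs are exact after time $0$, and all ratios in both
runs equal $1$. Since $B_0^\omega=0$ and $B_n^\delta\le R\Omega^n$, condition
\eqref{eq:printed} then holds strictly if
\begin{equation}\label{eq:check}
|\Delta\mu|_0<\frac{\exp(1)\,\varepsilon}{2I_1\beta_0\Phi_nR\Omega^{2n}}.
\end{equation}
This remains true if $B_j^\omega$ is replaced by
$R(\Omega^j-1)/(1+\gamma)$, which is a valid critic bound here by \eqref{eq:U}.

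\emph{(a)} Take one agent, the state path $1,3,3,\dots$, reward $R=1$ in
state 1, and $\mu_{1,0}=(\frac12,\frac12,0)$. The first update leaves the third
coordinates of both parameters at zero. From then on $\delta=0$ and $\rho=1$ in
both runs, so $|\Delta\theta|_n=\beta_0|\Delta\mu|_0/2$. Let $\varepsilon$ be
half of this value. Then \eqref{eq:check} reads
$8I_1\Phi_n\Omega^{2n}<\exp(1)$, which holds because
\[
I_1\le1/\ln16<0.37,\qquad \Phi_n=6.75\pi^2\beta_0n^3<0.67,\qquad
\Omega^{2n}=(1+7.2\beta_0)^{2n}<1.16.
\]
Moreover, $\rho=2\pi_1$ and $bB_F=1/2$. Hence, whatever the beliefs,
$|\Delta\Psi|_j\le|\Delta\mu|_j+|\Delta\pi|_j=\sigma_j$.

\emph{(b)} Take two agents and the path $1,2,3,3,\dots$. In states 1 and 2, the
first agent receives $R$ and the second receives $-R\ln2/\ln3$. Let
$\mu_{k,0}=(1-x,x,0)$ with $x=2\ln3/(\beta_0R)$. After one update,
\[
\theta_{1,1}(2)=\ln3,\qquad\theta_{2,1}(2)=-\ln2,\qquad
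\omega_{k,1}(2)=\ln(3/2),
\]
while these coordinates are zero in the fully observed run. At time 1 the target
probabilities are therefore $(\frac34,\frac13)$ in one run and
$(\frac12,\frac12)$ in the other. Both joint ratios equal $1$. As in (a), nothing
moves in state 3, and so
\[
\Delta\theta_{1,n}(2)
=\beta_1M^\theta_{1,1}\left(\frac R2-\frac{R-\ln(3/2)}4\right)-\ln3
\ge\frac{\beta_1R}4-\ln3.
\]
Both sides of \eqref{eq:check} are proportional to $1/R$, so it holds for some
$\varepsilon$ independent of $R$. For large $R$ the actor error exceeds this
$\varepsilon$. Assumption~\ref{as:score} holds strictly: we have
$|\Delta\Psi|_0=\sigma_0/2$, and for $j\ge1$ we have
$|\Delta\Psi|_j\le1/4<\ln3=\Delta\theta_{1,j}(1)$.

\emph{Realization.} All variables up to time $n$ depend continuously on the
beliefs. The strict inequalities above thus persist for nearby, strictly positive
beliefs $\nu_0,\dots,\nu_n$. Social learning starts from the uniform vector and
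performs some number $N$ of Bayes updates, each followed by geometric averaging.
Take disjoint unit intervals $J_0,\dots,J_{n+1}$. In state $s$, give every agent
independent observations with density $\nu_j(s)^{1/N}/(n+2)$ on $J_j$ for
$j\le n$, and spread the remaining mass uniformly on $J_{n+1}$. All
Kullback--Leibler divergences are finite. With positive probability, for each
$j\le n$ all observations at time $j$ fall in $J_j$, and the beliefs are then
exactly $\nu_j$.
\end{proof}

When $\bar\beta=\beta_0\to0$ and the other parameters are fixed, \eqref{eq:n0}
gives $n_0=O(\beta_0^{-1/3})$. Part (a) shows that this order is optimal; we do
not claim that the constant is. Part (b) shows that the term containing
$L_\theta$ cannot be deleted from \eqref{eq:P}. Errors in the individual policies
can cancel in the joint ratio and still drive the actors apart.

\section{Conclusion}
One recursion for the rescaled actor-critic pair yields the guarantee of
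\cite{ZS} from a starting horizon of optimal order. It also shows that the
original tolerances are conservative at long horizons. For $L_\theta=0$, fixed
$L$ and $\beta_j=\beta_0/(j+1)$, we have $P_n=O(n^{\Omega-1})$. By
Lemma~\ref{lem} below, input errors of order $\varepsilon n^{-\Omega}$ then
suffice, whereas \eqref{eq:tol} is exponentially small in $n$. We have not
determined whether the condition $\beta_jU_j\to0$ can be removed from
Corollary~\ref{cor}(b).

\appendices
\section{Proof of Theorem \ref{thm}}
\subsection{Bound on the propagated error}
\begin{lemma}\label{lem}
Under Assumptions \ref{as:basic} and \ref{as:score},
$\;|\Delta\theta|_n\le(3+L)H\bar\beta U_0P_n\,\sigma$.
\end{lemma}

\begin{proof}
We repeatedly use the identity
$\Delta(xy)=\widehat x\,\Delta y+(\Delta x)\,y$.

\emph{Step 1: sum the trace errors over time.} The constants $B_F$ and $B_e$
solve $B_F=1+(\gamma/b)B_F$ and $B_e=\gamma\lambda B_e+B_M$. Since
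$\|\mu\|\le1$, induction in \eqref{eq:traces}--\eqref{eq:weights} gives, in both
runs,
\[
1\le F\le B_F,\qquad1\le M\le B_M,\qquad1\le M^\theta\le B_M^\theta,\qquad
\|e\|\le B_e.
\]
Write $[x]\triangleq\sum_{j=0}^{n-1}|\Delta x|_j$ and
$t\triangleq\gamma B_F[\rho]$. Subtracting the two runs in \eqref{eq:traces} and
summing over time gives
\[
[F]\le(\gamma/b)[F]+t,\qquad[e]\le\gamma\lambda[e]+[M]+B_M[\mu].
\]
The first inequality says that $[F]\le B_Ft$. By \eqref{eq:weights},
$[M]\le B_Mt$ and $[M^\theta]\le B_M^\theta t$. The second then gives
$[e]\le B_e(t+[\mu])$. Since $b[\rho]+t=bB_F[\rho]$, we obtain
\begin{equation}\label{eq:gains}
[\rho e]\le G\left(b[\rho]+t+[\mu]\right)\le G\sigma,\qquad
B_\Psi[\rho M^\theta]\le H\left(b[\rho]+t\right)\le H\sigma.
\end{equation}

\emph{Step 2: treat the critic and the actor as one variable.} By
\eqref{eq:td}, $|\widehat\delta|_j\le U_j$. By \eqref{eq:critic},
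$|\widehat\omega|_{j+1}\le|\widehat\omega|_j+\beta_jGU_j$. Therefore
\begin{equation}\label{eq:U}
U_{j+1}\le(1+\kappa\beta_j)U_j,\qquad\text{and so}\qquad U_j\le U_0P_j.
\end{equation}
Define the pairs
\[
w\triangleq\left(\frac\omega G,\ \frac\theta H\right),\qquad
d\triangleq\left(\frac{\rho e}G,\ \frac{\rho M^\theta\Psi}H\right),
\]
and let the norm of a pair be the larger of the norms of its components. Then
$|d|_j\le1$. Updates \eqref{eq:critic}--\eqref{eq:actor} replace $w$ by
$w+\beta_j\delta d$ and then average the first component over the agents.
Averaging does not increase the largest norm, so $z_j\triangleq|\Delta w|_j$
satisfies
\[
z_{j+1}\le z_j+\beta_j\left(|\Delta\delta|_j+U_j|\Delta d|_j\right).
\]
From \eqref{eq:td} and Assumption~\ref{as:score}, respectively,
\begin{align*}
|\Delta\delta|_j&\le\kappa z_j+U_ju_j,&
u_j&\triangleq\frac{\sigma_j+\gamma\sigma_{j+1}}{1+\gamma},\\
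|\Delta d|_j&\le L_\theta Hz_j+v_j,&
v_j&\triangleq\frac{|\Delta(\rho e)|_j}G
+\frac{B_\Psi|\Delta(\rho M^\theta)|_j}H+L\sigma_j.
\end{align*}
Hence
\[
z_{j+1}\le\frac{P_{j+1}}{P_j}\,z_j+\beta_jU_j(u_j+v_j).
\]
Divide by $P_{j+1}$ and sum over $j<n$. We have $z_0=0$, and
$U_j\le U_0P_{j+1}$ by \eqref{eq:U}. Also $\sum_{j<n}u_j\le\sigma$, and
$\sum_{j<n}v_j\le(2+L)\sigma$ by \eqref{eq:gains}. Thus
$z_n/P_n\le(3+L)\bar\beta U_0\sigma$. Finally, $|\Delta\theta|_n\le Hz_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
The definitions of $I_1$ and $I_2$ give
$(\Omega/(\gamma\lambda))^{I_1}=\exp(1)<3$ and
$(b\Omega/\gamma)^{I_2}=\exp(2)<8$. Since $M,F\ge1$ and $B_n^\delta\ge R$, the
tolerances \eqref{eq:tol} imply
\[
\sigma\le\frac{\varepsilon}{2\beta_0\Phi_nR\Omega^n}\sum_{j=0}^\infty
\left(\frac{3(\gamma\lambda)^j}{I_1}
+\frac{8bB_F(\gamma/b)^j}{I_2^2(1-\lambda)}\right)
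=\frac{\Gamma\varepsilon}{2\beta_0\Phi_nR\Omega^n}.
\]
Substituting this into Lemma~\ref{lem} gives \eqref{eq:main}. In case (i), every
factor of $P_n$ is at most $\Omega$. In case (ii), the factors tend to
$1<\Omega$, so $P_n/\Omega^n$ decays geometrically, while $n_0^3$ grows at most
polynomially.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
(a) Let the maximum defining $|\Delta\rho|_j$ include the individual ratios. The
two proofs above are unaffected, since they use only that this number bounds the
ratio errors and obeys the tolerance. Writing $\pi_k=(\pi_k/b_k)\,b_k$ gives
$|\Delta\pi|_j\le(L_b/b)|\Delta\mu|_j+|\Delta\rho|_j$ for the probabilities of
the chosen actions. Therefore
\[
|\Delta\Psi|_j\le|\Delta\mu|_j+|\Delta\pi|_j\le\frac{1+L_b}b\,\sigma_j.
\]
As $\|\Psi\|\le1$, Assumption~\ref{as:score} holds with $L_\theta=0$.

(b) The map from $\theta\mu$ to the probability vector
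$p=\pi_k(\cdot\mid\mu)$ has Jacobian $\operatorname{diag}(p)-pp^T$, whose
eigenvalues lie in $[0,1]$. Thus
$\|\Delta p\|\le\|\widehat\theta\|\|\Delta\mu\|+\|\Delta\theta\|$. For the full
score, and hence for each of its rows, $\|\Psi\|\le\sqrt2$ and
$\|\Delta\Psi\|\le\sqrt2\|\Delta\mu\|+\|\Delta p\|$. So
Assumption~\ref{as:score} holds with
\[
B_\Psi=\sqrt2,\qquad L_\theta=1,\qquad
L=1+\max_{j<n}|\widehat\theta|_j\le1+|\theta|_0+H\sum_{j<n}\beta_jU_j.
\]
If $\beta_jU_j\to0$, then $L=O(n)$ and (ii) applies. This limit holds when $U_j$
is bounded. For $\beta_j=\beta_0/(j+1)$, the first inequality in \eqref{eq:U}
gives $U_j=O(j^{\Omega-1})$, so it also holds when $\Omega<2$.
\end{proof}

\end{document}
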